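# Poisson Problems Meet Dual Least Squares: A Short Proof of Universal Approximation from Cell Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks solve boundary value problems by encoding fields as integrals over mesh elements. The main theorem of Liao, Wu and Li states that such networks approximate solutions of the Dirichlet Poisson problem in $L^2$ as the mesh is refined. We give a three-step proof in which the equation enters only through the uniqueness of its solution. Following the classical dual least squares method, we observe that the encoded data determine an orthogonal projection of the solution, and that uniqueness forces these projections to converge. The proof covers bounded $C^1$ domains, all sources in $L^2$ and all boundary data in $H^{1/2}$, with no condition on element shapes. The networks are finite, and their weights depend on the mesh but not on the data. They can be realized by local message passing when the adjacency graph is connected and each element carries its position.

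## 1 Introduction

A mesh-based neural operator sees only finitely many numbers. In the higher-order graph neural network (HOGNN) of Liao, Wu and Li [1], an encoder $\mathcal E$ integrates the data over mesh elements, layers $\mathcal L_i$ process the integrals, and a decoder $\mathcal D$ returns a field through Whitney elements. Theorem 3 of [1] asserts that networks $\mathcal D\circ\mathcal L_N\circ\cdots\circ\mathcal L_1\circ\mathcal E$ recover the solution of

$$\Delta u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega \tag{1}$$

as the mesh size tends to zero.

The argument in [1] discretizes a Green's function representation. General operator learning theory offers a shorter route: reconstruct the data from their encoding, solve the equation for the reconstructed data, and use the continuity of the solution operator [3, 4, 6]. For Eq. 1, this route still needs work at the boundary. Face integrals naturally reconstruct $g$ as a step function, and in dimension at least two a function with a jump across faces is not the trace of an $H^1$ function.

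In this paper we skip the reconstruction. The integrals of $f$ and $g$ are bounded linear functionals of $u$ itself, so they determine the orthogonal projection of $u$ onto the span of their Riesz representers. A single matrix computes this projection. The paper makes three contributions. 1) We prove the theorem of [1], for all $f\in L^2(\Omega)$ and $g\in H^{1/2}(\partial\Omega)$, without a Green's function, a stability estimate, a compactness argument or a neural approximation theorem. 2) We realize the network by local layers with shared weights, given connected adjacency and element positions. 3) We derive versions for gradients, other linear decoders and continuous boundary data, together with uniform convergence on bounded sets of data.

## 2 Related Work

**Encoder-Decoder Universality**. Neural approximation of operators goes back to Chen and Chen [2]. General encoder-decoder results are given by Kovachki et al. [3] and by Oliveira and Pestov [5]. Gödeke and Fernsel [4] obtain one sequence of networks that works on all compact sets. Liu and Shen [6] split the error into an input reconstruction error propagated by the operator, an output error and a network error. These results start from a continuous target operator. To apply them with a prescribed encoder, one must also supply a convergent reconstruction of the input.

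**Dual Least Squares**. The projection idea used here is classical. It appears as moment discretization in Nashed and Wahba [7], and as the dual least squares or least error method for ill-posed problems; see Natterer [8] and [9, Section 3.3]. In numerical PDEs it underlies symmetric collocation and optimal recovery [10, Section 9]. Minimum-norm recovery is also used in kernel operator learning [11, 12]. Our contribution is to apply it to the operator $u\mapsto(\Delta u,u|_{\partial\Omega})$ with the encoder of [1]. We prove the convergence we need directly, for meshes that need not be nested.

**Message Passing**. The layers of [1] use simplicial adjacencies of the kind introduced by Bodnar et al. [13]. Loukas [14] shows that message passing with unique identifiers is universal once the width is unbounded and the depth reaches the graph diameter. Theorem 3 below is an explicit ReLU version of that idea for linear maps.

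## 3 Preliminary

**Weak Solutions**. Let $\Omega\subset\mathbb R^n$ be bounded, open and connected, with $C^1$ boundary. We write $H^1(\Omega)$ for the $L^2$ functions with $L^2$ gradient; this space is called $H^2(\Omega)$ in [1]. The boundary condition is defined through the trace theorem [15, Section 5.5]: restriction to the boundary extends to a bounded map $H^1(\Omega)\to L^2(\partial\Omega)$ whose kernel is $H^1_0(\Omega)$, the closure of $C_c^\infty(\Omega)$. Its range is $H^{1/2}(\partial\Omega)$.

A weak solution of Eq. 1 is a function $u\in H^1(\Omega)$ with distributional Laplacian $f$ and trace $g$. One exists for all $f\in L^2(\Omega)$ and $g\in H^{1/2}(\partial\Omega)$, although our main proof simply starts from a given solution.

**Data Space**. Let $\mu$ be the sum of volume on $\Omega$ and surface measure on $\partial\Omega$. A pair $(f,g)$ is then a single function in

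$$Y:=L^2(\overline\Omega,\mu)=L^2(\Omega)\oplus L^2(\partial\Omega).$$

When a function $v$ on $\Omega$ is encoded on its own, we identify it with $(v,0)\in Y$.

**Meshes**. A mesh $\mathcal K$ is a finite family of Borel sets of positive $\mu$-measure. It consists of *cells* that partition $\Omega$ and *boundary faces* that partition $\partial\Omega$, both up to null sets. The simplex partitions of [1], curved where the boundary requires it, give such meshes. Put $h:=\max_{c\in\mathcal K}\operatorname{diam}c$. Limits as $h\to0$ are taken along an arbitrary sequence of meshes, and dependence on the mesh is left implicit.

## 4 Methodology

**Problem Setup and Motivation**. For each mesh we seek one network that serves all data $(f,g)$. We work with the map from solutions to data, because its boundedness is immediate. Define

$$H:=\{v\in H^1(\Omega):\Delta v\in L^2(\Omega)\},\qquad Tv:=(\Delta v,\,v|_{\partial\Omega}),\qquad \|v\|_H^2:=\|v\|_{H^1}^2+\|Tv\|_Y^2. \tag{2}$$

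The space $H$ is a Hilbert space, since traces and distributional Laplacians pass to $H^1$ limits. The map $T:H\to Y$ has norm at most one, and Eq. 1 reads $Tu=(f,g)$.

**Method Overview**. The feature of an element $c$ is

$$\int_c Tu\,d\mu=\langle u,T^*\chi_c\rangle_H .$$

The features therefore determine the projection of $u$ onto the span of the vectors $T^*\chi_c$. Uniqueness says that $T^*$ has dense range. Since step functions approximate every element of $Y$, these spans approximate every element of $H$.

### 4.1 Encoder-Decoder between Fields and Integrals

We use the integral encoder of [1] and its Whitney cell elements $\chi_c/\operatorname{vol}(c)$, and treat boundary faces in the same way:

$$\mathcal E\phi:=\Big(\int_c\phi\,d\mu\Big)_{c\in\mathcal K},\qquad \mathcal Da:=\sum_{c\in\mathcal K}a_c\frac{\chi_c}{\mu(c)},\qquad \mathcal P:=\mathcal D\circ\mathcal E. \tag{3}$$

Thus $\mathcal P$ averages over each element. It is the orthogonal projection of $Y$ onto the space of step functions $S:=\operatorname{span}\{\chi_c:c\in\mathcal K\}$.

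**Lemma 1** (Convergence of Averages). *For every $\phi\in Y$, $\|\phi-\mathcal P\phi\|_Y\to0$ as $h\to0$.*

### 4.2 Universal Approximation Property

**Theorem 2** (Universal Approximation Property). *Let $\Omega$ be a bounded $C^1$ domain. For each mesh there is a finite two-layer ReLU network $\mathcal L_2\circ\mathcal L_1$, depending only on $\Omega$ and the mesh, with the following property. For all $f\in L^2(\Omega)$ and $g\in H^{1/2}(\partial\Omega)$, the weak solution $u$ of Eq. 1 satisfies*

$$\lim_{h\to0}\big\|\mathcal D\circ\mathcal L_2\circ\mathcal L_1\circ\mathcal E(f,g)-u\big\|_{L^2(\Omega)}=0. \tag{4}$$

*The map $\mathcal L_2\circ\mathcal L_1$ is multiplication by a matrix $A$.*

Appendix B contains the whole proof, including that of Lemma 1.

**Remark**. Theorem 3 of [1] takes $f\in V\cup\bigcup_i\mathcal P_iV$, where $V$ consists of functions with $\|\nabla f\|_\infty<M$ and the $\mathcal P_i$ are encoder-decoder projections. All such sources lie in $L^2(\Omega)$. That theorem permits infinitely many neurons, and its network also depends on the resolution. It does not specify a class for $g$. Theorem 2 covers every $g$ for which Eq. 1 has a solution in the Sobolev space named there. Corollary 4(c) adds continuous data whose solutions have infinite energy.

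### 4.3 Higher-Order Message Passing and Extensions

Like the proof in [1], Theorem 2 uses a dense map between element features. This map can also be computed locally.

Let $G$ be a finite connected graph whose vertices include the elements of $\mathcal K$ and have distinct positions $x_c\in\mathbb R^n$. For a triangulation, take all simplices, join them by boundary and co-boundary adjacency, and choose $x_c$ in the relative interior of $c$. Vertices outside $\mathcal K$ receive the input $a_c=0$. Positions are also an input of the network in [1, Appendix D]. A *local layer* is an update

$$\mathbf h_c'=\varphi\Big(\mathbf h_c,\ \sum_{d\sim c}\mathbf h_d\Big), \tag{5}$$

where $\varphi$ is a finite ReLU network shared by all vertices. On a triangulation this is a special case of the HOGNN layer [1, Eqs. 8–12].

**Theorem 3** (Local Realization). *Let $G$ be as above, with diameter $\ell$. For every square matrix $A$ indexed by its vertices and every $R>0$, there are $\ell+2$ local layers that map the features $(x_c,a_c)_c$ to $Aa$ whenever $\|a\|_\infty\le R$. Consequently, Eq. 4 holds with local layers, independent of $(f,g)$, in place of $\mathcal L_2\circ\mathcal L_1$.*

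The proof is in Appendix C. The following additions are proved in Appendix D and are not needed for either theorem.

**Corollary 4.** *Let $\Omega$ be a bounded $C^1$ domain.*

*(a) Let $Fu=u$ or $Fu=\nabla u$. For each mesh, let $\mathcal D'$ be any linear decoder from finitely many features into the corresponding $L^2$ space. There are matrices $A'$, independent of the data, such that $\mathcal D'A'\mathcal E(f,g)\to Fu$ in $L^2$ for every solution in Theorem 2 with $\operatorname{dist}(Fu,\operatorname{ran}\mathcal D')\to0$.*

*(b) The limit in Eq. 4 is uniform on bounded subsets of $L^2(\Omega)\times H^{1/2}(\partial\Omega)$.*

*(c) After a change of the boundary columns of $A$, Eq. 4 holds for all $f\in L^2(\Omega)$ and $g\in C(\partial\Omega)$. Here $u$ is the weak solution with data $(f,0)$ plus the classical harmonic extension of $g$.*

The distance condition in (a) is necessary for any network with decoder $\mathcal D'$ to converge. By Lemma 1, it holds for $\nabla u$ when cell elements are used in each component. This gives the approximation of the electric field stated in [1, Corollary 12].

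## 5 Comparison of Proofs

The shortest earlier route that we know is the general one of [3, 4, 6], specialized to the linear solution operator $\mathcal G$. One takes $A=\mathcal E\mathcal G\mathcal R$, where $\mathcal R$ reconstructs the data. Linearity removes the need for compactness and neural approximation on this route too, and Table 1 gives it that advantage.

Table 1: Ingredients of the three arguments. All use convergence of the encoder-decoder projection.

| Ingredient | Proof in [1] | Reconstruction route | Appendix B |
|---|---|---|---|
| PDE input | Green's representation | Existence, uniqueness and stability | Uniqueness |
| Treatment of $g\ne0$ | Stated to be analogous | Separate boundary analysis | Same as for $f$ |
| Further tools | Arzelà–Ascoli, Sobolev extension, Taylor expansion on a grid | One of the three options below | Orthogonal projection |
| Neural approximation theorem | Used | Avoidable | Not used |

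When $g=0$, the reconstruction route is also short, given Lax–Milgram and the Poincaré inequality. For the full theorem it needs more. It can keep the boundary step functions and invoke the $L^2$ Dirichlet theory on $C^1$ domains [16]. It can build a quasi-interpolant that converges in $H^{1/2}$, which is usually done on shape-regular meshes, in the manner of [17]. For continuous $g$, it can combine a partition of unity with classical solvability and the maximum principle, as we do for Corollary 4(c). Appendix B needs none of these, because it never solves the Poisson problem for approximate data.

## 6 Conclusion

On bounded $C^1$ domains, universal approximation of weak Poisson solutions from element integrals follows from uniqueness and the convergence of averages. As in [1], this is an existence result with mesh-dependent weights. It gives no rate and does not address training. The width and depth of the local realization grow with the mesh, and we have not tried to minimize them.

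## A Notation

Table 2: Recurring symbols.

| Symbol | Meaning |
|---|---|
| $H$, $Y$ | Hilbert spaces of solutions and of data |
| $T$, $T^*$ | The map $v\mapsto(\Delta v,\text{trace of }v)$ and its Hilbert adjoint |
| $S$, $\mathcal P$ | Step functions and the orthogonal projection of $Y$ onto them |
| $Q$ | The orthogonal projection of $H$ onto $T^*S$ |
| $\chi_c$, $\sigma$ | The indicator of $c$ and the ReLU $\sigma(t)=\max\{t,0\}$ |
| $\omega_\psi$ | The modulus of continuity of $\psi$ |

## B Universal Approximation for the Poisson Equation

**Proof of Lemma 1.** If $\psi\in C(\overline\Omega)$, then $|\psi-\mathcal P\psi|\le\omega_\psi(h)$ holds $\mu$-almost everywhere. Since $\|I-\mathcal P\|\le1$,

$$\|\phi-\mathcal P\phi\|_Y\le\|\phi-\psi\|_Y+\mu(\overline\Omega)^{1/2}\,\omega_\psi(h).$$

The last term tends to zero with $h$. The other can be made arbitrarily small, because continuous functions are dense in $L^2$ of a finite Borel measure on $\overline\Omega$. ∎

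**Proof of Theorem 2.**

*Step 1: $T^*Y$ is dense in $H$.* Suppose $v\in H$ is orthogonal to $T^*Y$. Then $Tv=0$, so $v\in H^1_0(\Omega)$ and $\int_\Omega\nabla v\cdot\nabla\psi=0$ for all $\psi\in C_c^\infty(\Omega)$. Letting $\psi\to v$ in $H^1$ gives $\nabla v=0$. Hence $v$ is a constant with zero trace, and $v=0$.

*Step 2: the network.* Let $Q$ be the orthogonal projection of $H$ onto the finite-dimensional space $T^*S$. Choose an orthonormal basis $e_j=T^*s_j$ of this space, with $s_j=\sum_c s_{jc}\chi_c$, and define

$$Aa:=\sum_j\Big(\sum_c s_{jc}a_c\Big)\mathcal Ee_j. \tag{6}$$

The layers $\mathcal L_1(a):=(\sigma(a),\sigma(-a))$ and $\mathcal L_2(p,q):=A(p-q)$ compose to $A$, and they do not involve the data. For $a=\mathcal E(f,g)=\mathcal ETu$ we have

$$\sum_c s_{jc}a_c=\langle Tu,s_j\rangle_Y=\langle u,e_j\rangle_H .$$

Thus $Aa=\mathcal EQu$, and the decoded output is $\mathcal PQu$.

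*Step 3: convergence.* For any $\phi\in Y$, the vector $T^*\mathcal P\phi$ lies in $T^*S$. Since $Qu$ is the point of $T^*S$ closest to $u$ and $\|T^*\|\le1$,

$$\|u-Qu\|_H\le\|u-T^*\mathcal P\phi\|_H\le\|u-T^*\phi\|_H+\|\phi-\mathcal P\phi\|_Y. \tag{7}$$

By Step 1, we can fix $\phi$ so that the first term on the right is arbitrarily small. The second then tends to zero by Lemma 1. Hence $\|u-Qu\|_H\to0$. Using Lemma 1 once more,

$$\|u-\mathcal PQu\|_{L^2(\Omega)}\le\|u-\mathcal Pu\|_{L^2(\Omega)}+\|u-Qu\|_H\longrightarrow0.\qquad∎$$

## C Realization by Local Layers

**Proof of Theorem 3.** Let $\rho:=\min_{c\ne d}\|x_c-x_d\|_1>0$. For $\lambda>0$ and a vertex $d$, define the gate

$$\gamma_d(x,t):=\sigma\big(t-\lambda\|x-x_d\|_1\big)-\sigma\big(-t-\lambda\|x-x_d\|_1\big).$$

This is a ReLU network, because $|s|=\sigma(s)+\sigma(-s)$. If $|t|\le\lambda\rho$, then $\gamma_d(x_c,t)$ equals $t$ for $c=d$ and $0$ for $c\ne d$. We choose $\lambda$ below so that all gates operate in this range. Every layer except the last retains $x_c$.

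The first layer computes $z_c:=(\gamma_d(x_c,a_c))_d$. This vector has $a_c$ in coordinate $c$ and zero elsewhere.

Each of the next $\ell$ layers replaces $z_c$ by $z_c+\sum_{d\sim c}z_d$. Afterwards $(z_c)_d=K_{cd}a_d$, where $K:=(I+B)^\ell$ and $B$ is the adjacency matrix of $G$. All entries of $K$ are positive, since $\ell$ is the diameter.

The last layer outputs, at vertex $c$,

$$\sum_b\gamma_b\Big(x_c,\ \sum_d\frac{A_{bd}}{K_{bd}}(z_c)_d\Big)=\sum_dA_{cd}a_d.$$

The second arguments of the gates are $a_c$ and $\sum_dA_{bd}K_{cd}a_d/K_{bd}$. These are finitely many linear functions of $a$, independent of $\lambda$. For large $\lambda$ they are bounded in absolute value by $\lambda\rho$ on $\|a\|_\infty\le R$, as required.

Finally, take the matrix of Eq. 6, padded with zeros outside $\mathcal K$, and set $R:=1/h$. On every mesh, $\|\mathcal E(f,g)\|_\infty\le\|(f,g)\|_{L^1(\mu)}$. For any fixed data, the local network therefore agrees with that of Theorem 2 once $h$ is small. ∎

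## D Other Decoders, Uniformity and Continuous Data

**Proof of Corollary 4(a).** Let $\Pi$ be the $L^2$-orthogonal projection onto $\operatorname{ran}\mathcal D'$. Define $A'$ by Eq. 6, with $\mathcal Ee_j$ replaced by a vector $b_j$ such that $\mathcal D'b_j=\Pi Fe_j$. By Step 2, the output is $\Pi FQu$. Since $F:H\to L^2$ has norm at most one,

$$\|Fu-\Pi FQu\|_{L^2}\le\operatorname{dist}(Fu,\operatorname{ran}\mathcal D')+\|u-Qu\|_H\longrightarrow0.\qquad∎$$

**Proof of Corollary 4(b).** We use two standard facts [15, Sections 5.7 and 6.2]. The inclusion $J:H\to L^2(\Omega)$ is compact by Rellich's theorem, and weak solutions satisfy $\|u\|_H\le C_\Omega(\|f\|_{L^2}+\|g\|_{H^{1/2}})$. It therefore suffices to show that the operator norm

$$\|J-\mathcal PJQ\|\le\|(I-\mathcal P)J\|+\|J(I-Q)\|=\|(I-\mathcal P)J\|+\|(I-Q)J^*\|$$

tends to zero. The contractions $I-\mathcal P$ and $I-Q$ tend to zero pointwise, and hence uniformly on compact sets. Both $J$ and $J^*$ are compact, so both terms tend to zero. ∎

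**Proof of Corollary 4(c).** A $C^1$ domain satisfies the exterior cone condition. Thus each $g\in C(\partial\Omega)$ has a unique harmonic extension $\mathcal Ug\in C(\overline\Omega)$, the map $\mathcal U$ is linear, and $\|\mathcal Ug\|_\infty\le\|g\|_\infty$ [18, Chapter 2]. Write $u=u_0+\mathcal Ug$, where $Tu_0=(f,0)$.

With $c$ and $d$ ranging over boundary faces, set

$$w_c(x):=\frac{\sigma(h-\operatorname{dist}(x,c))}{\sum_d\sigma(h-\operatorname{dist}(x,d))},\qquad g_h:=\sum_c\frac{w_c}{\mu(c)}\int_cg\,d\mu .$$

The closures of the faces cover $\partial\Omega$, so the denominator is at least $h$ there. Hence the $w_c$ form a continuous partition of unity on $\partial\Omega$. If $w_c(x)>0$, every point of $c$ is within $2h$ of $x$. It follows that $\|g_h-g\|_\infty\le\omega_g(2h)$.

Keep the cell columns of $A$, and replace the column of each boundary face $c$ by $\mathcal E(\mathcal Uw_c,0)/\mu(c)$. The decoded output becomes $\mathcal PQu_0+\mathcal P\,\mathcal Ug_h$. Its $L^2(\Omega)$ distance from $u$ is at most

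$$\|u_0-\mathcal PQu_0\|_{L^2}+\|\mathcal Ug-\mathcal P\,\mathcal Ug\|_{L^2}+\operatorname{vol}(\Omega)^{1/2}\,\omega_g(2h).$$

These terms tend to zero by Theorem 2, Lemma 1 and the uniform continuity of $g$, respectively. ∎
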